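# ONE PAIR AT A TIME: MODEL EQUALITY TESTING WITH FRESH PROMPTS IS AS HARD AS LEARNING, UP TO ITERATED LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-character audit draws a prompt, sends it to an API and a reference model, and records one symbol from each. Calibrating the audit by within-pair label swaps uses only the exchangeability of the two responses, but model equality implies more. We ask how many pairs are needed to detect every violation of equality that such data can reveal. Over $K$ symbols, this is the problem of testing complete positivity, whose published bounds at distance $\varepsilon$ are $\Omega(K/\varepsilon^2)$ and $O(K^2/\varepsilon^2)$. We prove a lower bound of $C^{-j}K^2/(\varepsilon^2\log^{(j)}K)$ for every $j\ge1$ and $\varepsilon\le C^{-j}$, where $\log^{(j)}$ is the $j$-fold logarithm and $C$ is universal. For small $\varepsilon$, this determines the sample complexity within a factor $2^{O(\log^*K)}$. Even the logarithmic saving over learning that is familiar from distribution testing is therefore unavailable. The proof composes moment matching with itself through Ruzsa–Szemerédi graphs. We also show that a second reference response per prompt lowers the complexity to $\Theta(K^{4/3})$ at fixed $\varepsilon$.

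## 1 INTRODUCTION

A user of a hosted large language model (LLM) can check its identity by comparing its outputs with those of a trusted copy (Gao et al., 2025). Recent work shows that very short outputs often suffice (Bruckner, 2026; Chauvin et al., 2026). Anonymous (2026) requests one character from each endpoint and applies a paired permutation test. That paper's main experiments repeat one instruction. Its general formulation, and one of its ablations, draw the prompts at random.

Random prompts change the statistical problem. Suppose that one endpoint answers `a` whenever the other answers `b`, and conversely, with both orders equally likely. The responses are exchangeable, so a test calibrated by label swaps has power at most its level, whatever statistic it uses. Yet the endpoints plainly differ, because two copies of one binary model agree at least half the time. This leads to our question:

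*How many pairs does an auditor need to catch every substitution that one character per endpoint per prompt can expose?*

The answer matters for two reasons. First, a provider can recognize a repeated instruction, so an auditor may prefer varied prompts that resemble ordinary traffic (Zhu et al., 2026). Second, the auditor must choose an alphabet, and should know how its size affects the cost of using the data fully.

With $K$ symbols, the auditor can learn all $K^2$ pair probabilities. Experience suggests that testing should save at least a factor of $\log K$. At fixed accuracy, label-invariant problems allow such a saving (Valiant and Valiant, 2011), and the usual moment-matching lower bounds stop at that scale. The difficulty is that, with more samples, some cell of the table is observed often enough to expose an unmatched moment.

We get past this obstacle by making exposed cells harmless. Moment matching hides individual bits. Blocks of these bits encode labels, and the multiplicities of the labels are moment-matched in turn. The argument can be repeated, and each repetition takes another logarithm of the possible saving.

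Our **main contributions** are: (i) **A nearly optimal lower bound.** For small $\varepsilon$, no audit improves on learning the table by more than $2^{O(\log^*K)}$; (ii) **Iterated moment matching.** We give a self-reduction that hides a large hypergraph matching at progressively higher sampling rates; and (iii) **The value of a same-model control.** One extra reference character per prompt changes the exponent of $K$ from $2$ to $4/3$.

## 2 RELATED WORK

**Black-box model equality tests.** Gao et al. (2025) formulate API auditing as two-sample testing. Later methods use ranks (Zhu et al., 2026), sensitive inputs (Chauvin et al., 2026), or single-symbol fingerprints (Bruckner, 2026; Anonymous, 2026). We take the paired observation model from the last of these papers and bound the performance of all tests in it.

**Testing complete positivity.** Bădescu and O'Donnell (2019) introduced this problem as a classical analogue of testing quantum separability. They proved a lower bound of $\Omega(K/\varepsilon^2)$, noted the learning upper bound $O(K^2/\varepsilon^2)$, and left the gap open. These are the best published bounds we know. For small $\varepsilon$, we reduce the gap from $K$ to $2^{O(\log^*K)}$.

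**Moment matching.** Priors with equal low-order moments give lower bounds for support size (Raskhodnikova et al., 2009; Wu and Yang, 2019) and tolerant testing (Canonne et al., 2022). On $N$ points, the characteristic rate is $N/\log N$ (Valiant and Valiant, 2011). Our Lemma A.1 is a version of this standard tool, with interpolation nodes modeled on dual polynomials for OR (Špalek, 2008; Bun and Thaler, 2013). Our contribution is its recursive use.

**Ruzsa–Szemerédi graphs.** Fischer et al. (2002) constructed graphs with many induced matchings of linear size to prove lower bounds for monotonicity testing. Goel et al. (2012) extended the construction for streaming lower bounds. Lemma A.2 is a cyclic form of their construction. We use it to recognize a label from a large set by looking at two bits, without false positives.

## 3 PROBLEM FORMULATION

**Notations.** Let $[K]:=\{1,\dots,K\}$ be the set of parsed responses, and let $\mathrm{TV}$ denote total variation distance. Logarithms are natural unless marked. Define $\log^{(0)}K:=K$ and $\log^{(j+1)}K:=\max\{1,\log(\log^{(j)}K)\}$. Let $\log^*K$ be the least $j$ with $\log^{(j)}K=1$.

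**Paired audits.** The auditor draws $n$ independent prompts from $\mathcal D_q$ and obtains one symbol from each endpoint, independently given the prompt. As in Definition 3.1 of Anonymous (2026), the decision depends on the responses. These form $n$ independent samples from

$$M:=\mathbb E_{q\sim\mathcal D_q}\big[f_{\rm api}(\cdot\mid q)\otimes f_{\rm ref}(\cdot\mid q)\big].$$

Every distribution on $[K]^2$ arises from some prompts and endpoints. Those arising from equal endpoints form the set of *completely positive* distributions

$$\mathcal N:=\operatorname{conv}\{p\otimes p:\ p\text{ is a distribution on }[K]\}.$$

A substitution with $M\in\mathcal N$ is undetectable, since equal endpoints could produce the same data. The set $\mathcal N$ is closed, so every other substitution is detectable with enough pairs.

**Definition 3.1 (Complete paired audit).** *A complete audit at distance $\varepsilon$ accepts with probability at least $2/3$ when $M\in\mathcal N$, and rejects with probability at least $2/3$ when $\mathrm{TV}(M,\mathcal N)\ge\varepsilon$. Let $n^\star(K,\varepsilon)$ be the least number of pairs for which such an audit exists.*

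## 4 PROPOSED CONSTRUCTION

We first describe the combinatorial object behind the hard endpoints, and then state the resulting bounds.

### 4.1 Hidden Matchings

**Instances.** Fix $K$ and a parameter $0<\gamma\le1/160$. An $s$-partite hypergraph has $s$ vertex classes, and each edge contains one vertex from each class. Given a bit for each vertex, call an edge *present* if all its bits equal one.

**Definition 4.1 (Hidden matching instance).** *An $(s,\beta,D)$-instance consists of an $s$-partite hypergraph $(V,E)$ with $N:=|V|$ and two laws $\mu_{\rm m},\mu_{\rm c}$ on $\{0,1\}^V$ satisfying:*

1. ***Matching:** Under $\mu_{\rm m}$, there are always at least $\beta N$ disjoint present edges.*
2. ***Cover:** Under $\mu_{\rm c}$, a smallest vertex set meeting all present edges has expected size at most $\gamma N$.*
3. ***Hiding:** If $T\subseteq V$ contains each vertex independently with probability $2^{-D}$, the marginals on $T$ satisfy $\mathbb E_T\,\mathrm{TV}(\mu_{\rm m}|_T,\mu_{\rm c}|_T)\le NK^{-3}$.*

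**Self-reduction.** A single bit is an instance with $D=O(\log K)$. To reduce $D$, take many independent copies of an instance and give each vertex a pool of blocks. Its bit in copy $\sigma$ is represented by the number of blocks labeled $\sigma$. This number is usually zero for bit zero and always positive for bit one, but its first $D$ moments do not depend on the bit. Seeing any $D$ labels in a pool therefore reveals almost nothing. Encoding the labels in bits produces a new instance in which $D$ is replaced by $O(\log^2(D/\gamma))$.

**From matchings to endpoints.** We place independent copies of the final instance in $\Theta(K^2)$ cells of the pair table. A large matching allows the table to be written as a mixture of squares $p\otimes p$. A small cover yields a quadratic inequality that every such mixture satisfies and that the table violates.

### 4.2 Theoretical Analysis

**Theorem 4.2 (One response from each endpoint).** *There is a universal constant $C>1$ such that, for all integers $K\ge C$ and $j\ge1$ and all $0<\varepsilon\le C^{-j}$,*

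$$\frac{C^{-j}K^2}{\varepsilon^2\log^{(j)}K}\ \le\ n^\star(K,\varepsilon)\ \le\ \frac{CK^2}{\varepsilon^2}.$$

*The lower bound holds even if $M$ is promised to be symmetric.*

The upper bound is the known learning bound. Taking $j=2$ gives $\Omega(K^2/(\varepsilon^2\log\log K))$ for all $\varepsilon$ below a universal constant. Taking $j=\log^*K$ gives

$$n^\star(K,\varepsilon)\ge\frac{K^2}{\varepsilon^2\,C^{\log^*K}}\qquad\text{for }\varepsilon\le C^{-\log^*K}.$$

The proof is in Appendices A and B.

**Theorem 4.3 (A second reference response).** *Suppose each prompt receives one API response and two independent reference responses. For $K$ above and $\varepsilon$ below universal constants, distinguishing $f_{\rm api}=f_{\rm ref}$ from $\mathrm{TV}(M,\mathcal N)\ge\varepsilon$ with both errors at most $1/3$ takes*

$$\Theta\big(K^{4/3}\varepsilon^{-4/3}+K\varepsilon^{-2}\big)$$

*prompts. Further reference responses do not improve this rate.*

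Appendix C derives this from the closeness-testing theorem of Chan et al. (2014).

## 5 COMPARISON OF AUDIT DESIGNS

Table 1 compares three designs at the same separation. For a fixed prompt with response laws $p$ and $p'$, the distance $\mathrm{TV}(p\otimes p',\mathcal N)$ lies between $\mathrm{TV}(p,p')/2$ and $\mathrm{TV}(p,p')$. The first row is thus ordinary closeness testing.

Table 1: Worst-case number of API calls at a fixed, sufficiently small $\varepsilon\le C^{-j}$.

| Design | API calls | Source |
|---|---|---|
| One repeated prompt | $\Theta(K^{2/3})$ | Chan et al. (2014) |
| Random prompts, two reference responses | $\Theta(K^{4/3})$ | Theorem 4.3 |
| Random prompts, one reference response | $\Omega(K^2/\log^{(j)}K)$ and $O(K^2)$ | Theorem 4.2 |

**Impact of reading the prompts.** Access to the prompts does not help in the worst case. Write $M$ as a mixture of products, using squares if $M\in\mathcal N$. Assign an independent component to each prompt in a large, uniformly sampled pool. As the pool grows, the realized pair law converges to $M$ and the probability of a repeated prompt vanishes. Without repeats, the responses are independent samples from $M$, independent of the prompts. The lower bound therefore persists, with $\varepsilon$ halved.

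**Scope.** The bounds concern arbitrary endpoints and large alphabets. Their constants give no numerical guidance for 26 letters. At fixed $\varepsilon$, Theorem 4.2 allows only $O(\log(1/\varepsilon))$ iterations of the logarithm. We do not determine the exact order within the remaining factor.

## 6 CONCLUSION

With random prompts, model equality implies complete positivity, and label swaps test only part of this condition. At sufficiently small distance, testing the whole condition costs as much as learning the pair distribution, up to any prescribed iterated logarithm. An auditor can avoid most of this cost by querying the reference twice on each prompt.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked or independently refereed.

# Appendix

## LIST OF CONTENTS

- **Section A**: Construction of Hidden Matchings.
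- **Section B**: Proof of the Paired-Audit Result.
- **Section C**: Proof of the Second-Response Result.

## A CONSTRUCTION OF HIDDEN MATCHINGS

We use the standard Doeblin decomposition in the following form, which we call the *erasure principle*. Suppose that the laws $\mathcal L_x$ all dominate one measure of mass at least $1-\tau$. Then $\mathcal L_x=(1-\tau)\mathcal L+\tau\mathcal L'_x$ for probability laws $\mathcal L$ and $\mathcal L'_x$. A sample from $\mathcal L_x$ can thus be generated by inspecting $x$ only on an independent event of probability $\tau$. For two laws, the hypothesis holds whenever their TV distance is at most $\tau$.

**Lemma A.1 (Matching moments).** *For an integer $D\ge1$, define $R:=\lceil4/\gamma\rceil+1$ and $H:=RD^4$. There are laws $\nu_0,\nu_1$ on $\{0,\dots,H\}$ with the same first $D$ moments and mean at most $5$, such that*

$$\nu_0(0)\ge1-\gamma,\qquad \nu_1(0)=0.$$

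*For $\delta>0$ and $\lambda:=1/(4\delta^2H^2)$, the laws of $\mathrm{Poi}(\lambda(1+\delta W))$ under $W\sim\nu_0$ and $W\sim\nu_1$ have TV distance at most $2^{-D}$.*

*Proof.* Let $z_i:=Ri^4$ for $i\in[D]$, and let $\xi_i$ be the Lagrange coefficients for extrapolating from these nodes to zero. Then

$$|\xi_i|=\prod_{h\ne i}\frac{h^2}{|h^2-i^2|}\prod_{h\ne i}\frac{h^2}{h^2+i^2}\le\frac{2(D!)^2}{(D-i)!(D+i)!}\,2^{-(i-1)}\le2^{2-i}.$$

The first product is evaluated exactly. In the second, each factor with $h<i$ is at most $1/2$. Hence $\kappa_i:=\xi_i/(z_i-1)$ satisfies $\sum_i|\kappa_i|\le\gamma$ and $\sum_i|\kappa_i|z_i\le4+\gamma$.

For a polynomial $f$ of degree at most $D$, extrapolating $(f(z)-f(1))/(z-1)$ to zero gives

$$f(0)-\Big(1+\sum_i\kappa_i\Big)f(1)+\sum_i\kappa_if(z_i)=0.$$

The coefficients define a signed measure whose positive and negative parts have the same mass, which lies in $[1,1+\gamma]$. Normalize these parts to obtain $\nu_0$ and $\nu_1$, respectively. This proves the first statement.

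Let $\phi_w$ be the mass function of $\mathrm{Poi}(\lambda(1+\delta w))$, and let $\mathcal L_0,\mathcal L_1$ be the two mixtures. Direct summation gives $\sum_y\phi_w(y)\phi_{w'}(y)/\phi_0(y)=e^{\lambda\delta^2ww'}$. Expanding the exponential yields

$$\sum_y\frac{(\mathcal L_0(y)-\mathcal L_1(y))^2}{\phi_0(y)}=\sum_{i>D}\frac{(\lambda\delta^2)^i}{i!}\big(\mathbb E_{\nu_0}W^i-\mathbb E_{\nu_1}W^i\big)^2\le\sum_{i>D}4^{-i}\le4^{-D}.$$

The Cauchy–Schwarz inequality proves the second statement. □

**Lemma A.2 (Induced matchings, after Fischer et al., 2002).** *For $m\ge2$, there is a bipartite graph with $\ell=\exp(O(\log^2m))$ vertices on each side, together with perfect matchings $\mathcal M_1,\dots,\mathcal M_m$ and vertex sets $S_1,\dots,S_m$, with the following property. The set $S_\sigma$ contains exactly $\ell/4$ edges of $\mathcal M_\sigma$ and no edge of $\mathcal M_{\sigma'}$ for $\sigma'\ne\sigma$.*

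*Proof.* Let $d:=2\lceil8\log m\rceil$. Hoeffding's inequality and a union bound give $u_1,\dots,u_m\in\{\pm1\}^d$ with $|\langle u_\sigma,u_{\sigma'}\rangle|\le d/2$ for distinct indices. Take each side to be $\mathbb Z_{2d}^d$, and let $\mathcal M_\sigma$ join $z$ to $z+u_\sigma$.

Let $S_\sigma$ contain the left vertices with $\langle u_\sigma,z\rangle\in[0,d/2)$ and the right vertices with $\langle u_\sigma,z\rangle\in[d,3d/2)$, modulo $2d$. Each condition selects a quarter of its side, and $\mathcal M_\sigma$ matches the two quarters. Across any edge inside $S_\sigma$, the inner product with $u_\sigma$ changes by an element of $(d/2,3d/2)$. Across an edge of $\mathcal M_{\sigma'}$, it changes by an element of $[-d/2,d/2]$. These ranges are disjoint modulo $2d$. □

**Lemma A.3 (Self-reduction).** *An $(s,\beta,D)$-instance on $N$ vertices, with $D\ge1$ an integer, yields a $(3s,\beta/49,D')$-instance on at most $2^{D'}N$ vertices, where $D'=O(\log^2(D/\gamma))$ is a positive integer. The hidden constant is universal.*

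*Proof.* Take $H,\nu_0,\nu_1$ from Lemma A.1. Note that $H\ge641$ and $D\le H^{1/4}$. Apply Lemma A.2 with $m:=H^4$, and define $D':=\lceil\log_2(24m\ell)\rceil$. This has the stated order.

*The hypergraph.* Replace each $v\in V$ by a *pool* of $6m$ *blocks*, each a copy of the graph in Lemma A.2. For each $\sigma\in[m]$, also add $\ell/4$ vertices called the *caps* of $(v,\sigma)$. The number of vertices becomes

$$N'=\Big(12m\ell+\frac{m\ell}4\Big)N=\frac{49m\ell}4N\le2^{D'}N.$$

A $(v,\sigma)$-*triple* consists of a cap of $(v,\sigma)$ and the two ends of an $\mathcal M_\sigma$ edge in any block of the pool of $v$. A new edge is obtained by choosing $\sigma\in[m]$ and $e\in E$ and taking one $(v,\sigma)$-triple for each $v\in e$. This hypergraph is $3s$-partite.

*The two laws.* Draw $x^1,\dots,x^m$ independently, either all from $\mu_{\rm m}$ or all from $\mu_{\rm c}$. Given these, draw independent weights $W_{v\sigma}\sim\nu_{x^\sigma_v}$. In the pool of $v$, assign label $\sigma$ to $W_{v\sigma}$ blocks and leave the rest blank, using a uniformly random arrangement. If $\sum_\sigma W_{v\sigma}>6m$, call the pool *overfull* and use the multiplicities $\min\{W_{v\sigma},1\}$ instead. In either case, label $\sigma$ occurs exactly when $W_{v\sigma}>0$.

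A block labeled $\sigma$ carries the indicator of $S_\sigma$. Blank blocks carry zeros, and caps carry ones.

*Matching.* If $x_v^\sigma=1$, some block in the pool has label $\sigma$. That block supplies $\ell/4$ disjoint $(v,\sigma)$-triples whose bits all equal one. Triples obtained in this way for different $(v,\sigma)$ are disjoint. The old matchings therefore yield at least $m(\ell/4)\beta N=\beta N'/49$ disjoint present edges.

*Cover.* By Lemma A.2, a present new edge arising from $(\sigma,e)$ requires $W_{v\sigma}>0$ for every $v\in e$. Select all caps of $(v,\sigma)$ in two cases: when $v$ belongs to a chosen smallest cover for $x^\sigma$, and when $x_v^\sigma=0$ but $W_{v\sigma}>0$. The selected caps meet every present new edge. Under the cover law, their expected number is at most $m(\ell/4)\,2\gamma N\le\gamma N'$.

*Hiding.* Fix $v$ and condition on $x_v:=(x_v^1,\dots,x_v^m)$. By Hoeffding's inequality, the pool is overfull with probability at most $e^{-2m/H^2}=e^{-2H^2}$.

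Fix $h\le D$ blocks and a pattern of labels on them, with $h_\sigma$ occurrences of $\sigma$ and $h_0$ blanks. Given weights for which the pool is not overfull, this pattern has probability

$$f(W)=\frac{\big(6m-\sum_\sigma W_{v\sigma}\big)_{h_0}\prod_\sigma(W_{v\sigma})_{h_\sigma}}{(6m)_h},$$

where $(z)_h$ is the falling factorial. This polynomial has degree at most $D$. The weights are independent with matching moments, so $\mathbb Ef(W)$ does not depend on $x_v$.

For all possible weights, each linear factor in the numerator has absolute value at most $mH+D$, and each factor in the denominator is at least $5m$. Thus $|f(W)|\le H^D$, and the true probability of the pattern is within $2H^De^{-2H^2}$ of $\mathbb Ef(W)$. There are at most $(m+1)^D\le H^{5D}$ patterns. Consequently,

$$\sum_{\text{patterns}}\ \min_{x_v}\Pr[\text{pattern}\mid x_v]\ \ge\ 1-4H^{6D}e^{-2H^2}\ \ge\ 1-2^{-D-1}.$$

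Now reveal each new vertex with probability $2^{-D'}$. The caps are constant and carry no information. The probability of revealing more than $D$ block vertices in this pool is at most $(12m\ell\,2^{-D'})^{D+1}\le2^{-D-1}$. Otherwise, the revealed bits are functions of at most $D$ labels. As $x_v$ varies, the laws of the pool's revealed positions and bits therefore dominate a common measure of mass at least $1-2^{-D}$.

Pools are independent given $x^1,\dots,x^m$. By the erasure principle, the entire observation can be simulated from $(T,x^1|_T,\dots,x^m|_T)$, where $T$ contains each old vertex independently with probability $2^{-D}$. Conditioning on $T$ and summing over the $m$ independent copies bounds the TV distance by $mNK^{-3}\le N'K^{-3}$. □

**Lemma A.4 (Iteration).** *Let $1\le j\le\log^*K$, and define $s:=3^j$, $\beta:=49^{-j}$ and $\gamma:=\beta/160$. There is an $(s,\beta,D)$-instance with*

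$$D=O\big((\log^{(j+1)}K+j)^2\big),\qquad N,\ |E|\le K^{o(1)},$$

*uniformly in $j$.*

*Proof.* Start with one vertex forming one edge. Its bit is one under $\mu_{\rm m}$ and zero under $\mu_{\rm c}$. This is a $(1,1,D_0)$-instance for $D_0:=\lceil3\log_2K\rceil$. Apply Lemma A.3 $j$ times.

Write $\Gamma:=\log(1/\gamma)=O(j)$ and $L_i:=\log^{(i)}K$. The successive parameters satisfy $\sqrt{D_{i+1}}\le A_0(\log D_i+\Gamma)$ for a universal $A_0$. If $\sqrt{D_i}\le A(L_{i+1}+\Gamma)$ with $A\ge1$, then $\log D_i\le2\log(2A)+2L_{i+2}+2\Gamma$, and hence

$$\sqrt{D_{i+1}}\le A_0\big(3+2\log(2A)\big)(L_{i+2}+\Gamma).$$

A sufficiently large universal $A$ covers the base case and closes the induction. Finally, $\log_2N\le\sum_{i=1}^jD_i=O((\log\log K)^3)$ and $s=O(\log\log K)$. Thus $|E|\le N^s=K^{o(1)}$. □

## B PROOF OF THE PAIRED-AUDIT RESULT

We prove Theorem 4.2 by embedding the instance of Lemma A.4 in a pair distribution.

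Consider a set of *base symbols* partitioned into $r\ge2$ *slots*. A *transversal* $t=(t_1,\dots,t_r)$ contains one symbol from each slot. A response will be a base symbol together with a sign. Let $p_t^+$ and $p_t^-$ be uniform on the symbols of $t$ with the indicated sign, and define

$$P_t:=\tfrac12\big(p_t^+\otimes p_t^++p_t^-\otimes p_t^-\big),\qquad F_t:=\tfrac14(p_t^++p_t^-)\otimes(p_t^++p_t^-).$$

Both belong to $\mathcal N$, and $P_t\le2F_t$ entrywise. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices.

**Lemma B.1 (A separating matrix).** *Suppose $\Psi(t):=\sum_{i<i'}\psi(t_i,t_{i'})$ is nonnegative for every transversal, where $|\psi|\le1$. For $0<\eta\le1$, there is a matrix $\Phi$ with entries at most $6r^6/\eta$ in absolute value such that, for all $t$ and all $M'\in\mathcal N$,*

$$\langle\Phi,M'\rangle\ge0,\qquad\langle\Phi,F_t\rangle=0,\qquad\langle\Phi,P_t\rangle=\Psi(t)+\eta.$$

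*Proof.* Regard $\psi$ as a matrix on base symbols, with zeros unless the slots are in increasing order. Let $z$ be a distribution on base symbols, let $g\in\mathbb R^r$ list its slot masses, and let $u$ be uniform on $[r]$. Draw a transversal independently from the conditional laws of $z$ in the slots, choosing arbitrarily in slots of mass zero. Since $\mathbb E\Psi(t)\ge0$,

$$r^2z^\top\psi z\ge-r^2\|g\otimes g-u\otimes u\|_1\ge-2r^2\|g-u\|_1\ge-\eta-\frac{r^4}{\eta}\big(r\|g\|_2^2-1\big).$$

The last step uses the arithmetic–geometric mean inequality and $\|g-u\|_1^2\le r\|g\|_2^2-1$.

Let $J$ be the all-ones matrix and let $\Sigma$ indicate pairs in the same slot. It follows that

$$A:=r^2\psi+\eta J+\frac{r^4}{\eta}(r\Sigma-J)$$

satisfies $z^\top Az\ge0$ for all $z\ge0$. Its entries are bounded in absolute value by $\Lambda:=3r^5/\eta$. If $z$ is uniform on a transversal $t$, then $z^\top Az=\Psi(t)+\eta$.

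For a nonnegative vector $p$ on signed symbols, put $y_a:=p_{a,+}-p_{a,-}$. Let the matrix $Q$ be $0$ across different slots, $-1$ on opposite signs of the same base symbol, and $1$ otherwise. Then

$$p^\top Qp\ge\sum_{i=1}^r\Big(\sum_{a\text{ in slot }i}|y_a|\Big)^2\ge\frac{\|y\|_1^2}{r}.$$

Define the symmetric matrix $\Phi$ by

$$p^\top\Phi p:=\Lambda r\,p^\top Qp-y^\top(\Lambda J-A)y.$$

Its entries are bounded by $\Lambda(r+2)\le6r^6/\eta$. Since $\Lambda J-A$ is entrywise nonnegative,

$$p^\top\Phi p\ge\Lambda\|y\|_1^2-|y|^\top(\Lambda J-A)|y|=|y|^\top A|y|\ge0.$$

For $p=(p_t^++p_t^-)/2$, both $y$ and $p^\top Qp$ vanish. For $p=p_t^\pm$, we have $p^\top Qp=1/r$, and $\pm y$ is uniform on $t$. This proves the two identities. Extend $\Phi$ by zero to any unused response symbols. □

For the following lemmas, fix the instance and parameters of Lemma A.4, the corresponding $H,\nu_0,\nu_1$ from Lemma A.1, and $0<\delta\le1$. All $o(1)$ terms are as $K\to\infty$, uniformly in $j$ and $\delta$. Define

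$$k:=\lfloor K/8\rfloor,\qquad b:=\lfloor k/N\rfloor,\qquad Z:=bkN=\Theta(K^2).$$

**Alphabet.** Use $r:=2s+2$ slots. The *column slot* is $[k]$. The *edge slot* contains $E$ and a blank. For each vertex class $V_i$, there are two *row slots*, $[b]\times V_i\times\{0\}$ and $[b]\times V_i\times\{1\}$, each with its own additional blank. For large $K$, there are at most $4k$ base symbols, and hence at most $K$ responses.

A *cell* is a pair $(\rho,c)$ of a nonblank row symbol and a column. There are $2Z$ cells. Let $t(\rho,c)$ contain $\rho$, $c$, and blanks elsewhere. For $a\in[b]$ and $e\in E$, let $t(a,e,c)$ contain $e$, $c$, and the $2s$ rows $(a,v,0)$ and $(a,v,1)$ with $v\in e$. Summing over these rows, define

$$\Delta_{aec}:=P_{t(a,e,c)}-\sum_{\rho\in t(a,e,c)}P_{t(\rho,c)}.$$

The entries pairing a nonblank row with a column cancel. The other entries involving a column do not depend on $a$, and the entries involving no column do not depend on $c$. We can therefore write

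$$\Delta_{aec}=\Delta'_{ae}+\Delta''_{ec}.\tag{1}$$

**Pair distribution.** For each $(a,c)\in[b]\times[k]$, draw an independent $x^{ac}$. Use $\mu_{\rm m}$ throughout in the *matching case* and $\mu_{\rm c}$ throughout in the *cover case*. Give the cell $((a,v,0),c)$ an independent weight drawn from $\nu_{x_v^{ac}}$, and give the cell $((a,v,1),c)$ weight one. Denote the weights by $w_{\rho c}$.

Fix a rule that selects a largest matching of present edges. Let $\pi_e$ be the probability that it selects $e$ under $\mu_{\rm m}$, and put $\theta_e:=\pi_e+\gamma/(2|E|)$. Then $\sum_e\theta_e\ge\beta N$, and $\sum_{e\ni v}\theta_e\le1+\gamma$ for every $v$. In both cases, define

$$\widetilde M:=\sum_{\rho,c}\Big(4F_{t(\rho,c)}+\delta(w_{\rho c}+\gamma)P_{t(\rho,c)}\Big)+\delta\sum_{a,e,c}\theta_e\Delta_{aec}.\tag{2}$$

This can be rearranged as

$$\widetilde M=\sum_{\rho,c}(1+\delta w_{\rho c})P_{t(\rho,c)}+B,\tag{3}$$

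where $B$ is deterministic and the same in both cases. For a row $\rho$ with vertex $v$, the coefficient of $P_{t(\rho,c)}$ in $B$ is $-1+\delta\gamma-\delta\sum_{e\ni v}\theta_e\ge-2$. Since $4F_t\ge2P_t$, we have $B\ge0$. Thus $\widetilde M$ is nonnegative and symmetric, with mass at least $2Z$. Let $M$ be its normalization.

**Lemma B.2 (The matching case).** *In the matching case, $M\in\mathcal N$ with probability $1-o(1)$.*

*Proof.* Let $y_{aec}$ indicate that the matching selected for $x^{ac}$ contains $e$. For fixed $e$, these are independent Bernoulli variables with mean $\pi_e$. A dot denotes averaging over an index. Since $b=K^{1-o(1)}$ and $|E|/\gamma=K^{o(1)}$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all averages $y_{ae\cdot}$ and $y_{\cdot ec}$ are within $\gamma/(6|E|)$ of $\pi_e$. On this event,

$$\theta_{aec}:=\theta_e+y_{aec}-y_{ae\cdot}-y_{\cdot ec}+y_{\cdot e\cdot}\ \in\ \big[\,y_{aec},\ y_{aec}+\gamma/|E|\,\big].$$

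Averaging $\theta_{aec}$ over either $a$ or $c$ gives $\theta_e$. By (1), replacing $\theta_e$ by $\theta_{aec}$ in (2) leaves $\widetilde M$ unchanged.

After this replacement, each $P_{t(a,e,c)}$ has a nonnegative coefficient. For $\rho=(a,v,0)$ or $(a,v,1)$, the coefficient of $P_{t(\rho,c)}$ is at least $\delta(w_{\rho c}-\sum_{e\ni v}y_{aec})$. This is nonnegative, because a matched vertex has bit one and hence weight at least one. So $\widetilde M$ is a nonnegative combination of members of $\mathcal N$. □

**Lemma B.3 (The cover case).** *In the cover case, $\mathrm{TV}(M,\mathcal N)\ge10^{-7}\delta\beta^2/r^6$ with probability at least $0.9$.*

*Proof.* Choose a smallest cover for each $x^{ac}$. Mark the cell $((a,v,0),c)$ if its weight is zero. Mark $((a,v,1),c)$ if $v$ belongs to the cover, or if $x_v^{ac}=0$ and $((a,v,0),c)$ has positive weight. Every $t(a,e,c)$ contains a marked cell, since $e$ either meets the cover or has a vertex with bit zero.

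The cover property and Lemma A.1 give

$$\mathbb E\sum_{\text{marked}}(w_{\rho c}+\gamma)\le4\gamma Z,\qquad\mathbb E\sum_{\rho,c}(w_{\rho c}+\gamma)\le8Z.$$

By Markov's inequality, with probability at least $0.9$ the first sum is at most $80\gamma Z=\beta Z/2$ and the second is at most $160Z$. Assume this event.

For an arbitrary transversal $t$, let $\Psi(t)$ be the sum of four terms:

1. the number of marked cells in $t$;
2. if the edge slot holds an edge $e$, the number of row slots that are blank or hold a vertex outside $e$, and zero otherwise;
3. the number of pairs of nonblank rows with different first coordinates;
4. $-1$ if the edge slot is nonblank, and zero otherwise.

If the fourth term is $-1$ and the second and third vanish, then $t=t(a,e,c)$ for some $a,e,c$, so the first term is at least one. Hence $\Psi\ge0$. The four terms can be assigned to row–column, row–edge, row–row and edge–column pairs of slots, respectively. Thus $\Psi$ has the form required by Lemma B.1.

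The value $\Psi(t(\rho,c))$ is the indicator that $(\rho,c)$ is marked, and $\Psi(t(a,e,c))$ is the number of its marked cells minus one. Take $\Phi$ from Lemma B.1 with $\eta:=\beta/640$. Then

$$\langle\Phi,\Delta_{aec}\rangle=-1+(1-2s)\eta\le-1.$$

Substituting in (2) gives

$$\langle\Phi,\widetilde M\rangle\le\delta\Big(\frac{\beta Z}2+160\eta Z-\beta Z\Big)=-\frac{\delta\beta Z}4.$$

Each $\Delta_{aec}$ has negative total mass, so $\widetilde M$ has mass at most $8Z+160Z$. For every $M'\in\mathcal N$, we conclude that

$$\frac{12r^6}{\eta}\,\mathrm{TV}(M,M')\ge\langle\Phi,M'-M\rangle\ge\frac{\delta\beta}{672}.$$

The claim follows because $12\cdot640\cdot672<10^7$. □

*Proof of Theorem 4.2.* The empirical pair distribution has expected TV error at most $K/(2\sqrt n)$. Accepting when it lies within $\varepsilon/2$ of $\mathcal N$ gives the upper bound.

For the lower bound, we may assume $j\le\log^*K$, since larger $j$ give weaker statements. Set $\delta:=10^7r^6\varepsilon/\beta^2\le2^{O(j)}\varepsilon$. For $C$ large enough, $\varepsilon\le C^{-j}$ implies $\delta\le1$. By Lemmas B.2 and B.3, the matching case satisfies the null with probability $1-o(1)$, and the cover case is $\varepsilon$-far from it with probability at least $0.9$.

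Let $\lambda:=1/(4\delta^2H^2)$, and consider a Poisson process of response pairs with intensity $\lambda\widetilde M$. By (3), it can be generated from the counts

$$Y_{\rho c}\sim\mathrm{Poi}\big(\lambda(1+\delta w_{\rho c})\big),$$

which are independent given the weights. To do so, draw $Y_{\rho c}$ pairs from each $P_{t(\rho,c)}$ and add an independent process of intensity $\lambda B$.

By Lemma A.1 and the erasure principle, these counts can be simulated by inspecting each bit $x_v^{ac}$ independently with probability $2^{-D}$. Summing the hiding bound over the $bk$ copies shows that the two laws of the process have TV distance at most $ZK^{-3}\le1/K$.

Suppose that a complete audit uses $n\le\lambda Z$ pairs. Given the weights, the number of points is Poisson with mean at least $2\lambda Z\ge Z/(2H^2)\to\infty$. It is therefore at least $n$ with probability $1-o(1)$. Given also their number, the points in random order are independent samples from $M$. Run the audit on the first $n$ points. It accepts with probability at least $2/3-o(1)$ in the matching case and at most $1/3+0.1+o(1)$ in the cover case. For large $K$, this contradicts the TV bound. Hence

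$$n^\star(K,\varepsilon)>\frac{Z}{4\delta^2H^2}.$$

Finally, $Z=\Theta(K^2)$ and $\delta\le2^{O(j)}\varepsilon$, while Lemma A.4 gives

$$H^2=R^2D^8\le2^{O(j)}\big(\log^{(j+1)}K\big)^{16}\le2^{O(j)}\log^{(j)}K.$$

This proves the lower bound. All distributions used in the proof are symmetric. □

## C PROOF OF THE SECOND-RESPONSE RESULT

Theorem 1 of Chan et al. (2014) states that, for two unknown distributions $u,v$ on $L$ points, distinguishing $u=v$ from $\|u-v\|_1\ge\varepsilon$ with success probability $2/3$ takes $\Theta(\max\{L^{2/3}\varepsilon^{-4/3},L^{1/2}\varepsilon^{-2}\})$ samples.

*Proof of Theorem 4.3.* For the upper bound, use half the prompts to obtain API–reference pairs with law $M$. Use the other half to obtain reference–reference pairs, whose law $M_{\rm ref}$ belongs to $\mathcal N$. Equal endpoints give $M=M_{\rm ref}$, and the alternative gives $\mathrm{TV}(M,M_{\rm ref})\ge\varepsilon$. Apply the cited theorem with $L=K^2$.

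For the lower bound, choose disjoint sets $\mathcal A,\mathcal B$ of $\lfloor K/2\rfloor$ symbols each, and let $u,v$ be distributions on $\mathcal A\times\mathcal B$. Draw the prompt $q=(a,c)$ from $(u+v)/2$. The reference returns $a$ or $c$ with equal probability. The API returns $a$ with probability $u_q/(u_q+v_q)$, and $c$ otherwise.

If $u=v$, the endpoints are equal. In general, $M(a,c)=u_q/4$ and $M(c,a)=v_q/4$. Every member of $\mathcal N$ is symmetric, so $\mathrm{TV}(M,\mathcal N)\ge\|u-v\|_1/8$.

Each prompt can be simulated with one sample from $u$ or $v$. Toss a fair coin. On heads, draw $q$ from $u$ and let the API return $a$. On tails, draw $q$ from $v$ and let it return $c$. Any number of reference responses can then be generated from $q$. An audit with $n$ prompts thus gives a closeness test with at most $n$ samples from each distribution, on $\lfloor K/2\rfloor^2$ points and at $\ell_1$ distance $8\varepsilon$. The cited lower bound completes the proof. □
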